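\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Penalty Differentiation Through Degenerate Optimization Layers:\\
Bounded Training Runs Approach Critical Points,\\ While Exact Gradients Can Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for training through a quadratic program (QP) usually require linearly independent active constraints. When the constraints are learned, independence can fail at the point that training approaches, and the loss need not be Lipschitz there. We show that the penalty backward pass dXPP of Linghu, Liu and Deng needs no such assumption. We study stochastic gradient descent on a finite sum of losses with strongly convex layers, built from tame operations such as analytic functions and ReLUs. We assume that the iterates and solver outputs stay bounded, the penalty weights are bounded above and away from zero, and the sampling errors average out. If the smoothing parameter $\delta_k$ tends to zero, the solver residual is $O(\delta_k)$, and the step sizes are nonsummable and $O(\delta_k^\gamma)$ for some $\gamma>1$, then all accumulation points are critical in a stratified sense and have the same loss. A small fixed $\delta$ with vanishing steps gives a small neighborhood of the critical set. Neither strict complementarity nor identification of the active set is required. The conclusion fails for exact gradients. We give a strictly feasible QP with two variables on which exact-gradient descent, with bounded uniform noise and standard diminishing steps, is almost surely unbounded, whereas dXPP converges to the global minimizer.
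\end{abstract}

\section{Introduction}

An optimization layer returns the solution of a constrained problem whose data are produced by a model \cite{optnet,cvxlayers}. Backward passes for such layers are usually judged by how closely they reproduce the derivative obtained from the Karush--Kuhn--Tucker (KKT) conditions. Their purpose, however, is to train the model. At degenerate solutions these two criteria turn out to disagree.

We consider $N$ training samples and a parameter $\theta\in\R^s$. Sample $i$ has problem data $a_i(\theta)$ and layer output
\begin{equation}\label{eq:layer}
\begin{aligned}
z_i^\star(\theta)=\argmin_{z\in\R^n}\quad & f(z,a_i(\theta))\\
\text{s.t.}\quad & c_j(z,a_i(\theta))=0\quad (j\in\cE),\qquad c_j(z,a_i(\theta))\le 0\quad (j\notin\cE).
\end{aligned}
\end{equation}
The main example is the strictly convex QP, where $a=(P,q,A,b,C,d)$, the objective is $\frac12z^\top Pz+q^\top z$, and the constraints are $Az=b$ and $Cz\le d$. All six blocks may be learned. The training objective, wherever the solutions exist, is
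\[
F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta),\qquad F_i(\theta)=\ell_i(z_i^\star(\theta),\theta).
\]

Linghu, Liu and Deng \cite{dxpp} introduced dXPP, which replaces the KKT system by a positive definite system derived from a penalty with smoothing parameter $\delta$. At a fixed $\theta$ satisfying the linear independence constraint qualification (LICQ) and strict complementarity, they prove that its output tends to the exact derivative as $\delta\to0$. They also note that the output is defined at degenerate solutions, and they use it there. Whether training with this output converges is left open.

The usual theory does not answer this question. Even under Slater's condition, $z_i^\star$ need not be locally Lipschitz \cite{robinson,mestres}. Near such a point the exact gradient can be unbounded while the dXPP output is bounded. The worst-case gradient error is then infinite for every $\delta>0$.

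Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item We prove a chain rule for dXPP, with an explicit defect, at approximate primal--dual solutions. It needs no constraint qualification (Proposition~\ref{prop:chain}).
\item For tame models, we prove that bounded dXPP training runs accumulate only at critical points in a stratified sense (Theorem~\ref{thm:main}). The conditions are bounded solver outputs, weights bounded above and away from zero, balanced sampling, $\delta_k\to0$, residuals $O(\delta_k)$, and nonsummable steps $O(\delta_k^\gamma)$ with $\gamma>1$.
\item We show that exact gradients have no such guarantee. They can diverge almost surely on a problem that dXPP solves, although LICQ holds at every iterate (Theorem~\ref{thm:example}).
\end{enumerate}

\section{Related Work}

\paragraph{Differentiable Optimization}
Several layers handle singular derivative systems by least squares or damping \cite{cvxlayers,qplayer,dqp}. Training guarantees have needed more. Nonsmooth implicit differentiation assumes invertible generalized Jacobians \cite{blps}, and the analysis of differentiable model predictive control in \cite{zuliani} assumes LICQ. The finite-time guarantees of \cite{khanduri,ffo} assume LICQ, and their main rates also assume correct identification of the active set. Such assumptions are examined in \cite{jiang}. Penalty methods for bilevel problems can work under Slater's condition \cite{shen}, but they seek KKT points of a reformulation instead of backpropagating through the layer. Those finite-time results provide rates, which ours does not.

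\paragraph{Stochastic Subgradient Methods}
Convergence on tame functions was established by Davis, Drusvyatskiy, Kakade and Lee \cite{ddkl}, and for backpropagation by Bolte and Pauwels \cite{bp}. Bounded gradient errors are treated in \cite{blmp}. These results assume a locally Lipschitz objective, which makes the interpolated iterates equicontinuous and identifies their limits. We have to replace both of these steps. Our final Lyapunov argument is the standard one \cite{bhs,ddkl}. The separation of tangential drift from normal oscillation appears, for Lipschitz functions, in \cite{bpr}.

\paragraph{Lipschitz Stratifications}
Lipschitz vector fields adapted to a singular set go back to Mostowski and Parusi\'nski \cite{mostowski,parusinski}; see \cite{nv} for the o-minimal case. Lai and Song \cite{laisong} use Lipschitz stratifications to study subgradient sequences of Lipschitz functions. We need a variant that also controls an inexact derivative and survives rescaling. We derive it from the selection theorem of Fefferman and Shvartsman \cite{fs}, and combine it with Young's estimate for Riemann sums \cite{young}.

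\section{Method}

We first specify the model and the backward pass. We then state the chain rule and the convergence theorem. All proofs are in the appendices.

\subsection{The Penalty Backward Pass}

Fix a polynomially bounded o-minimal expansion of the real field \cite{vddm}. The reader may take \emph{definable} to mean globally subanalytic. We call a map \emph{tame} if its restriction to each closed ball is definable. For globally subanalytic sets, tame maps include compositions of analytic and continuous piecewise affine operations, such as ReLU, softmax and cross-entropy. Norms are Euclidean.

\begin{assumption}[Model]\label{as:model}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The functions $f$ and $c$ are tame and $C^2$. For every $a$ in the range of some $a_i$, we have $\nabla^2_{zz}f(\cdot,a)\succ0$, and $c_j(\cdot,a)$ is convex, and affine if $j\in\cE$.
\item The maps $a_i$ and $\ell_i$ are tame and locally Lipschitz. They come with tame, locally bounded formal derivatives $Da_i$ and $(\nabla_z\ell_i,\nabla_\theta\ell_i)$. These obey the chain rule along every bounded definable curve at all but finitely many times.
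\end{enumerate}
\end{assumption}

Part (ii) holds for true derivatives of tame $C^1$ maps. It also holds for backpropagation through the operations above, with a fixed convention at kinks \cite{bp}.

The solver returns a point $z$, a working set $\cA\supseteq\cE$, and multipliers $y\in\R^{\cA}$ with $y_j\ge0$ for $j\notin\cE$. Put $L=f+y^\top c_\cA$ and, at $(z,a_i(\theta))$,
\[
Q=\nabla^2_{zz}L,\qquad B=\partial_zc_\cA,\qquad S=(\partial_a\nabla_zL)\,Da_i,\qquad T=(\partial_ac_\cA)\,Da_i .
\]
Given $\delta>0$ and a positive diagonal matrix $W$, the backward pass computes
\begin{equation}\label{eq:back}
\Bigl(Q+\tfrac1\delta B^\top WB\Bigr)u=\nabla_z\ell_i,\qquad
\eta=\tfrac1\delta WBu,\qquad
g=\nabla_\theta\ell_i-S^\top u-T^\top\eta .
\end{equation}
For a QP, this is the vector-Jacobian product of dXPP with active-set pruning, which is the version implemented in \cite{dxpp}.

Fix $R\ge1$. A \emph{state} is a tuple $w=(i,\theta,z,y,\cA,W,\delta)$ of this kind with
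\begin{equation}\label{eq:state}
\begin{gathered}
\|\theta\|,\ \|z\|,\ \|y\|\le R,\qquad R^{-1}I\preceq W\preceq RI,\qquad 0<\delta\le1,\\
\|\nabla_zL\|\le R\delta,\qquad \|c_\cA\|\le R\delta,\qquad c_j\le R\delta\quad(j\notin\cA).
\end{gathered}
\end{equation}
The set $X$ of states is definable. So are the output $g(w)$ and the computed loss $\phi(w)=\ell_i(z,\theta)$. The rows of $B$ may be dependent, and $\cA$ need not be the true active set.

\subsection{A Chain Rule Without Constraint Qualifications}

For a state, define the following vectors, padded with zeros to a fixed length:
\[
\chi=(\nabla_zL,\ c_\cA,\ y),\qquad \lambda=(u,\ \eta,\ -Bu),\qquad\text{and put}\quad \varepsilon=\sum_j|\lambda_j\chi_j| .
\]
The next result is proved in Appendix~\ref{app:chain}.

\begin{proposition}\label{prop:chain}
Let Assumption~\ref{as:model} hold. Along every definable curve in $X$, at all but finitely many times,
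\begin{equation}\label{eq:chain}
\dot\phi=\ip{g}{\dot\theta}+\ip{\lambda}{\dot\chi}.
\end{equation}
There is a constant $C$, depending only on the model and $R$, such that all states $w,w'$ with the same sample index satisfy
\begin{equation}\label{eq:bounds}
\|g(w)\|\le\frac C{\sqrt\delta},\qquad \varepsilon(w)\le C\sqrt\delta,\qquad
|\phi(w)-\phi(w')|\le C\bigl(\|\theta-\theta'\|+\delta+\delta'\bigr)^{1/2}.
\end{equation}
\end{proposition}

Thus $g$ is accurate to $O(\sqrt\delta)$ in any direction along which the residuals and multipliers change at a bounded relative rate. In other directions its error can be arbitrarily large.

\subsection{Convergence Analysis}

At step $k$, training picks a sample $i_k$, calls the solver at $\theta_k$ to obtain a state $w_k$ with smoothing parameter $\delta_k$, and sets
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-h_k\bigl(g(w_k)+\xi_k\bigr).
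\end{equation}
Here $h_k>0$ is the step size and $\xi_k$ is optional additional noise. Write $t_k=\sum_{j<k}h_j$ and fix $\gamma>1$.

\begin{assumption}[Run]\label{as:run}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all large $k$, we have $w_k\in X$, $\|\xi_k\|\le R$ and $h_k\le R\delta_k^\gamma$.
\item The steps satisfy $h_k\to0$ and $\sum_kh_k=\infty$.
\item The series $\sum_kh_k\xi_k$ and $\sum_kh_k(\mathbf 1\{i_k=i\}-1/N)$, for $1\le i\le N$, converge.
\end{enumerate}
\end{assumption}

If $\sum h_k^2<\infty$, then (iii) holds almost surely for independent uniform sampling and bounded martingale noise. By Dirichlet's test, it also holds for reshuffled epochs with nonincreasing steps and $\xi_k=0$. One valid schedule is $h_k=1/k$ and $\delta_k=k^{-0.9}$.

Let $\Omega$ be the set of $\theta$ with $\|\theta\|\le R$ at which every sample has an exact KKT pair with $\|z\|,\|y\|\le R$. This set is compact and definable. An exact pair gives a state for every $\delta\in(0,1]$, so \eqref{eq:bounds} shows that each $F_i$ is continuous on $\Omega$.

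For $p\in\Omega$, let $\cD(p)$ be the set of limits of sequences of convex combinations of outputs $g(w)$ in which $\theta(w)\to p$ and $\delta(w)\to0$ uniformly, and the total weight of each sample tends to $1/N$. This is the generalized gradient generated by the backward pass. For a submanifold $M$, write $\nabla_MF$ for the gradient of $F|_M$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:model} hold. There is a finite partition of $\Omega$ into definable $C^1$ submanifolds $M$, depending only on the model and $R$, such that $F$ is $C^1$ on each piece and takes finitely many values on
\[
\mathrm{Crit}=\bigcup_M\bigl\{p\in M:\ \nabla_MF(p)=0\ \text{ and }\ 0\in\cD(p)\bigr\}.
\]
Moreover, the following hold for runs satisfying Assumption~\ref{as:run}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\delta_k\to0$, then every accumulation point of $(\theta_k)$ lies in $\mathrm{Crit}$, and $F$ has the same value at all of them.
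\item For every $\epsilon>0$ there is $\bar\delta>0$, depending only on the model, $R$, $\gamma$ and $\epsilon$, such that if $\limsup_k\delta_k\le\bar\delta$, then every accumulation point is within distance $\epsilon$ of $\mathrm{Crit}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The open pieces are dense in the interior of $\Omega$, and critical points on them satisfy $\nabla F=0$. Suppose instead that $p$ lies on any piece, that LICQ and strict complementarity hold at $p$ for every sample, and that the formal derivatives are continuous. Then nearby states with small $\delta$ have the correct working set, and the system for $(u,\eta)$ tends to the nonsingular KKT system. Hence $\cD(p)=\{\nabla F(p)\}$, and criticality again gives $\nabla F(p)=0$. We do not claim Clarke criticality in general. Even for ReLU networks without optimization layers, backpropagation can stop at a point that is not Clarke critical \cite{bp}.
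\end{remark}

The proof, in Appendix~\ref{app:main}, uses two further results. The first extends each tangent vector of a piece to a Lipschitz field along which every nearby output is accurate. We state it for families, so that it also applies to rescaled copies of $X$. It is proved in Appendix~\ref{app:fields}.

\begin{proposition}\label{prop:fields}
Let $(Y_b)_b$ be a definable family of sets, with maps $i,\theta,g,\phi,\lambda,\chi$ on $Y_b$ that are jointly definable in $(b,w)$. Suppose that \eqref{eq:chain} holds along every definable curve in each $Y_b$ at all but finitely many times. Put $\varepsilon=\sum_j|\lambda_j\chi_j|$. Let $\Gamma\subseteq\R^s$ and $F_1,\dots,F_N:\Gamma\to\R$ be definable.

For every sequence $(b_m)$ there are a subsequence and a finite partition of $\Gamma$ into definable $C^1$ submanifolds, on which all $F_i$ are $C^1$, with the following property. For every point $p$ of a piece $M$ and every $e\in T_pM$, there is $K$ such that, for all large $m$, some map $v:Y_{b_m}\to\R^s$ satisfies, for all $w,w'$,
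\begin{align}
\|v(w)-v(w')\|&\le K\|\theta(w)-\theta(w')\|,\label{eq:v1}\\
\|v(w)-e\|&\le K\|\theta(w)-p\|,\label{eq:v2}\\
\bigl|\ip{g(w)}{v(w)}-\ip{\nabla_MF_{i(w)}(p)}{e}\bigr|&\le K\bigl(|\phi(w)-F_{i(w)}(p)|+\varepsilon(w)\bigr).\label{eq:v3}
\end{align}
\end{proposition}

Such a field need not be a gradient. Rapid loops of the iterates around $M$ could therefore contribute a term proportional to their enclosed area, and push the iterates uphill along $M$. The second result excludes this. Since $\delta\le1$, we may assume $\gamma\le3/2$. Set
\[
\beta=1-\frac1{2\gamma}\in\Bigl(\frac12,\frac23\Bigr].
\]

\begin{proposition}\label{prop:holder}
Let Assumption~\ref{as:model} hold. There is $H$, depending only on the model, $R$ and $\gamma$, such that every segment of \eqref{eq:sgd} on which the conditions in Assumption~\ref{as:run}(i) hold satisfies
\[
\|\theta_l-\theta_k\|\le H(t_l-t_k)^\beta\qquad(k<l).
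\]
\end{proposition}

The proof is in Appendix~\ref{app:holder}. The constant does not depend on $\delta$, although a single output can have size $\delta^{-1/2}$. Over a time interval of length $\Delta$, the area term is now $O(\Delta^{2\beta})=o(\Delta)$.

\subsection{Scope of the Assumptions}

\paragraph{Inexact black-box solvers}
Suppose the stationarity residual, the equality residual, and each $|\min\{y_j,-c_j\}|$ are at most $\epsilon=O(\delta)$. Put an inequality in $\cA$ when $c_j\ge-\epsilon$, drop the multipliers outside $\cA$, and replace negative inequality multipliers by zero. On bounded sets, the residual conditions in \eqref{eq:state} then hold for a suitable $R$. The tolerance does not have to resolve any slack or singular value of the true solution.

\paragraph{Bounded multipliers}
Boundedness of the solver outputs is all that remains of a constraint qualification. Consider a QP that has independent equality rows and a strictly feasible point for every $\theta$ in a closed ball. The usual Slater argument then bounds all sufficiently accurate primal--dual pairs on that ball.

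\paragraph{A floor on the weights}
In \cite{dxpp}, the weights are proportional to the largest equality and inequality multipliers, and so can vanish. Condition \eqref{eq:state} adds a positive floor. Without it, the layer $\min\{z^2/2:z=\theta\}$ receives derivative $0$ instead of $1$ at $\theta=0$.

\section{Exact Gradients Can Fail}

In place of experiments, we analyze one problem completely. It is a variant of Robinson's example \cite{robinson}. Let $N=1$ and $\theta=(\sigma,\tau)$, and take
\begin{equation}\label{eq:example}
\begin{gathered}
z^\star(\theta)=\argmin\bigl\{\tfrac12\|z\|^2:\ z_1\ge1,\ \ z_1+\sigma z_2\ge1+\tau\bigr\},\\
\ell(z,\theta)=\frac{z_2}{\max\{z_1,1/2\}}+13\bigl(|\sigma|+|\tau|\bigr).
\end{gathered}
\end{equation}
Slater's condition holds for every $\theta$, and LICQ fails only at $\theta=0$. Solving the QP gives
\begin{equation}\label{eq:F}
F(\theta)=13\bigl(|\sigma|+|\tau|\bigr)+
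\begin{cases}
0,&\tau\le0,\\
\tau/\sigma,&0<\tau<\sigma^2,\\
\sigma,&\tau\ge\sigma^2.
\end{cases}
\end{equation}
Thus $F\ge12(|\sigma|+|\tau|)$, and the origin is the unique global minimizer. Call $\theta$ \emph{regular} if it lies neither on an axis nor on the parabola $\tau=\sigma^2$. At regular points, LICQ and strict complementarity hold and $F$ is smooth.

\begin{theorem}\label{thm:example}
Consider \eqref{eq:example} with any regular starting point. Let the deterministic steps satisfy $h_k\to0$, $\sum h_k=\infty$ and $h_{k+1}/h_k\to1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let the $\xi_k$ be independent and uniform on $[-10,10]^2$, and let
$\theta_{k+1}=\theta_k-h_k(\nabla F(\theta_k)+\xi_k)$.
Almost surely, all iterates are regular and $\limsup_k\|\theta_k\|=\infty$.
\item If $\sum h_k^2<\infty$, there are $\xi_k\in[-10,10]^2$ with $\sum h_k\|\xi_k\|<\infty$ for which the same iteration is bounded, stays regular, and accumulates at both $(0,0)$ and $(0,-1)$.
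\item Run \eqref{eq:sgd} with exact forward solves, $\cA$ equal to the active set, and $W=I$. If $\delta_k\to0$ and $h_k/\sqrt{\delta_k}\to0$, then $\theta_k\to0$ for every sequence $\xi_k\in[-10,10]^2$.
\end{enumerate}
\end{theorem}

Part (b) shows that Theorem~\ref{thm:main}(a) is false for exact gradients, even on bounded runs. The mechanism in (a) is simple. Near the minimizer, an iterate lands in the cusp $0<\tau<\sigma^2$ with probability of order $h_k$. The gradient there is at least of order $1/h_k$, so the next step is not small. Since $\sum h_k=\infty$, this keeps happening. The proof is in Appendix~\ref{app:example}.

\section{Conclusion}

For tame models and bounded runs satisfying Assumption~\ref{as:run}, the penalty backward pass drives training to the stratified critical set as the smoothing vanishes. This holds with learned constraints, inexact solves and a loss that is not Lipschitz. The smoothing parameter is therefore more than a source of error: setting it to zero can destroy convergence.

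The result is asymptotic, concerns plain stochastic gradient steps, and assumes that \eqref{eq:back} is solved exactly. We do not know whether $h_k=O(\delta_k^\gamma)$ can be weakened in general to $h_k=o(\sqrt{\delta_k})$, which suffices in the example.

\appendix

\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

\begin{proof}
Off a finite set of times, a definable curve of states is $C^1$ and has locally constant $i$ and $\cA$. Write $\rho_0=\nabla_zL$ and $\rho_1=c_\cA$ for the residuals. Then
\[
\dot\rho_0=Q\dot z+B^\top\dot y+S\dot\theta,\qquad \dot\rho_1=B\dot z+T\dot\theta .
\]
Since $\nabla_z\ell_i=Qu+B^\top\eta$, we have
\[
\ip{\nabla_z\ell_i}{\dot z}=u^\top(\dot\rho_0-B^\top\dot y-S\dot\theta)+\eta^\top(\dot\rho_1-T\dot\theta).
\]
Adding $\ip{\nabla_\theta\ell_i}{\dot\theta}$ gives \eqref{eq:chain}.

By compactness, there is $\mu>0$ with $\nabla^2_{zz}f\succeq\mu I$ for $\|z\|,\|\theta\|\le R$. Hence $Q\succeq\mu I$. Multiplying the system in \eqref{eq:back} by $u^\top$ gives
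\[
\mu\|u\|^2+\frac1{R\delta}\|Bu\|^2\le C\|u\| .
\]
Thus $\|u\|\le C$, $\|Bu\|\le C\sqrt\delta$ and $\|\eta\|\le C/\sqrt\delta$, where $C$ may change from line to line. It follows that $\|g\|\le C/\sqrt\delta$ and
\[
\varepsilon\le\|u\|\|\rho_0\|+\|\eta\|\|\rho_1\|+\|Bu\|\|y\|\le C\sqrt\delta .
\]

The last bound is the classical square-root stability estimate. Let $a,a'$ be the data of $w,w'$, and let $L$ be the Lagrangian of $w$. Strong convexity and the residual bounds for $w$ give
\[
L(z')\ge f(z,a)+\tfrac\mu2\|z-z'\|^2-C\delta .
\]
The point $z'$ violates the constraints with data $a'$ by at most $R\delta'$, and $y$ is bounded. Therefore
\[
L(z')\le f(z',a')+C\bigl(\|\theta-\theta'\|+\delta'\bigr).
\]
Combine these inequalities, exchange $w$ and $w'$, and add. This gives $\mu\|z-z'\|^2\le C(\|\theta-\theta'\|+\delta+\delta')$. The claim follows because $\ell_i$ is Lipschitz on bounded sets.
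\end{proof}

\section{Proof of Proposition~\ref{prop:fields}}\label{app:fields}

We use the standard facts of o-minimal geometry \cite{vddm}: the monotonicity theorem, $C^1$ cell decomposition, uniform finiteness and definable choice. We also use two further results.

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Lipschitz selection} \cite[Theorem 1.1]{fs}. Assign a nonempty compact convex subset of $\R^s$ to each point of a pseudometric space. If the restriction to every set of at most $2^s$ points has a $K$-Lipschitz selection, then the whole map has a $c_sK$-Lipschitz selection, where $c_s$ depends only on $s$.
\item \emph{Hausdorff limits} \cite{ls,vdd}. Let nonempty compact sets of dimension at most $d$ belong to one definable family and converge in the Hausdorff metric. Then their limit is definable and has dimension at most $d$.
\end{enumerate}

The following lemma is where polynomial boundedness enters. Estimates of this kind are standard in Lipschitz stratification theory \cite{parusinski,nv}.

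\begin{lemma}\label{lem:log}
Let $\omega_1(b,t),\dots,\omega_q(b,t)$ be definable real functions, where $t\in\R$, and let $d>0$. There is $K_0$ such that, for every $b$, every interval of length $d$ on which all $\omega_j(b,\cdot)$ are defined contains infinitely many $t$ with
\[
|\partial_t\omega_j(b,t)|\le K_0|\omega_j(b,t)|\qquad(1\le j\le q).
\]
\end{lemma}

\begin{proof}
Let $E_j(b,K)$ be the set of $t$ near which $\omega_j(b,\cdot)$ is $C^1$ and at which $|\partial_t\omega_j|>K|\omega_j|>0$. Apart from finitely many points, these are exactly the $t$ at which the $j$th inequality with constant $K$ fails. By uniform finiteness, each $E_j(b,K)$ has at most $J$ components, with $J\ge1$ independent of $b$ and $K$.

Suppose the conclusion fails for every $K$. Then, for each $K$, some $E_j(b,K)$ contains an interval $[t,t+d']$ with $d'=d/(2qJ)$. The logarithmic derivative has constant sign on this interval. Hence $\omega_j(b,t+d')/\omega_j(b,t)$ or its reciprocal is at least $\exp(Kd')$. Choosing $j,b,t$ definably in $K$ produces a definable function of exponential growth. This contradicts polynomial boundedness.
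\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fields}]
We use induction on $\dim\Gamma$. Decompose $\Gamma$ into $C^1$ cells on which all $F_i$ are $C^1$. On a cell of dimension zero, $e=0$ and $v=0$ works. Consider a cell $M$ of dimension $k\ge1$, with a definable $C^1$ diffeomorphism $\psi:(0,1)^k\to M$.

\emph{Step 1: finite configurations.}
Fix $j\le k$. For $x\in(0,1)^k$, put $p=\psi(x)$ and $e=\partial_j\psi(x)$. Let $\kappa_j(b,x)\in[0,\infty]$ be the infimum of all $K>0$ such that every tuple $w^1,\dots,w^{2^s}\in Y_b$ admits vectors $v^1,\dots,v^{2^s}$ satisfying \eqref{eq:v1}--\eqref{eq:v3} on that tuple. This function is definable.

We claim that for each $d>0$ there is $K(d)$, independent of $b$, such that every segment of length $d$ in $(0,1)^k$ parallel to axis $j$ contains a point with $\kappa_j(b,x)\le K(d)$.

Whenever $\kappa_j(b,x)>K$, choose definably a tuple $w^l(b,x,K)$ that admits no such vectors with constant $K$. Consider the scalar components of
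\begin{equation}\label{eq:list}
\theta(w^l)-\theta(w^{l'}),\qquad \theta(w^l)-\psi(x),\qquad \chi(w^l),\qquad \phi(w^l)-F_{i(w^l)}(\psi(x)).
\end{equation}
Apply Lemma~\ref{lem:log} to these functions, with $t=x_j$ and with $b$, $K$ and the other coordinates of $x$ as parameters. The resulting $K_0$ does not depend on $K$, so we may set $K=K_0$.

Suppose that $\kappa_j>K_0$ on a whole segment of length $d$. Along it, each $w^l$ is a definable curve. Pick a point where the conclusion of the lemma holds, where each curve satisfies \eqref{eq:chain}, and where the indices $i(w^l)$ are locally constant. Put $v^l=\partial_j\theta(w^l)$. The first two expressions in \eqref{eq:list} give \eqref{eq:v1} and \eqref{eq:v2} with constant $K_0$. By \eqref{eq:chain},
\[
\ip{g(w^l)}{v^l}-\ip{\nabla_MF_{i(w^l)}(p)}{e}
=\partial_j\bigl(\phi(w^l)-F_{i(w^l)}\circ\psi\bigr)-\ip{\lambda(w^l)}{\partial_j\chi(w^l)} .
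\]
The last two expressions in \eqref{eq:list} therefore give \eqref{eq:v3} with constant $K_0$. This contradicts the choice of the tuple, and proves the claim.

\emph{Step 2: the exceptional set.}
Call $x$ exceptional for $b$ if, for some $j$, the restriction of $\kappa_j(b,\cdot)$ to the line through $x$ in direction $j$ is neither locally constant nor locally strictly monotone at $x$. By the monotonicity theorem, the points that are exceptional for $j$ meet every such line in a finite set. Let $\Sigma_b$ be the closure of the exceptional set, together with the boundary of the cube. These sets form a definable family of compact sets of dimension less than $k$.

If $\operatorname{dist}(x,\Sigma_b)>d$, then $\kappa_j(b,\cdot)$ is monotone on the segment of length $2d$ centered at $x$ in direction $j$. It is at least $\kappa_j(b,x)$ on one half of that segment. Step 1 gives $\kappa_j(b,x)\le K(d)$.

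Pass to a subsequence along which $\Sigma_{b_m}$ has a Hausdorff limit $\Sigma$. By (T2), $\Sigma$ is definable and has dimension less than $k$. For $x\notin\Sigma$, all $\kappa_j(b_m,x)$ are bounded for large $m$.

\emph{Step 3: selection.}
Fix $x\notin\Sigma$ and $j$, and take $K$ larger than this bound. For each $w$, the vectors satisfying \eqref{eq:v2} and \eqref{eq:v3} form a nonempty compact convex set. Apply (T1) with the pseudometric $\|\theta(w)-\theta(w')\|$. This gives the required field for $e=\partial_j\psi(x)$, after enlarging $K$. Linear combinations give it for every $e\in T_pM$.

Thus the relatively open subset $\psi((0,1)^k\setminus\Sigma)$ of $M$ can be used as a piece. Treat the finitely many cells in turn. The remaining set has dimension less than $\dim\Gamma$, and the induction hypothesis applies to it.
\end{proof}

\section{Proof of Proposition~\ref{prop:holder}}\label{app:holder}

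We need two lemmas, which are used again in Appendix~\ref{app:main}. The first is Young's estimate \cite{young}.

\begin{lemma}\label{lem:young}
Let $t_k<\dots<t_l$ and $\beta>1/2$. Suppose that $\|x_j-x_{j'}\|\le H|t_j-t_{j'}|^\beta$ and $\|v_j-v_{j'}\|\le K\|x_j-x_{j'}\|$ for all $j,j'$. Then
\[
\Bigl|\sum_{j=k}^{l-1}\ip{v_j}{x_{j+1}-x_j}-\ip{v_k}{x_l-x_k}\Bigr|\le c_\beta KH^2(t_l-t_k)^{2\beta}.
\]
\end{lemma}

\begin{proof}
Delete interior indices from the sum one at a time. Deleting $j$, with current neighbors $j^-$ and $j^+$, changes the sum by $\ip{v_j-v_{j^-}}{x_{j^+}-x_j}$. When $q$ interior indices remain, one of them has $t_{j^+}-t_{j^-}\le2(t_l-t_k)/q$. Deleting that one each time gives the bound with $c_\beta=\sum_{q\ge1}(2/q)^{2\beta}$.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $\Gamma$ be partitioned into finitely many $C^1$ submanifolds. Let $F$ be continuous on $\Gamma$ and $C^1$ on each piece. Let $x:[0,T]\to\Gamma$ be continuous, with $T>0$. Suppose that for every $t<T$, with $p=x(t)\in M$, and every $e\in T_pM$,
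\begin{equation}\label{eq:tang}
\ip{e}{x(t+\Delta)-p}=-\Delta\ip{e}{\nabla_MF(p)}+o(\Delta)\qquad(\Delta\downarrow0).
\end{equation}
Then $F\circ x$ is nonincreasing. If $F\circ x$ is constant, then $x$ is constant and $\nabla_MF$ vanishes at its value.
\end{lemma}

\begin{proof}
The sets $E_M=x^{-1}(M)$ are $F_\sigma$, because submanifolds are locally closed. We first prove a criterion for a continuous function $\varphi$ on $(0,T)$. Suppose that, at each $t\in E_M$ that is a limit of points of $E_M$ from the right, $\varphi$ has a nonpositive right derivative along $E_M$. We show that $\varphi$ is nonincreasing.

Let $Z$ be the relatively closed set of points having no neighborhood on which $\varphi$ is nonincreasing. If $Z\ne\emptyset$, Baire's theorem gives an open interval $I$ and a piece $M$ with $\emptyset\ne I\cap Z\subseteq E_M$. Take $t\in I$. If $t$ is a limit of points of $Z$ from the right, then the lower right Dini derivative $D_+\varphi(t)$ is nonpositive by hypothesis. Otherwise, $\varphi$ is nonincreasing on some $[t,t+\Delta)$, with the same conclusion. A continuous function with $D_+\varphi\le0$ throughout $I$ is nonincreasing on $I$. This contradicts $I\cap Z\neq\emptyset$ and proves the criterion.

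Now let $t'\downarrow t$ within $E_M$. The component of $x(t')-p$ normal to $T_pM$ is $o(\|x(t')-p\|)$. So \eqref{eq:tang} implies
\[
\frac{x(t')-p}{t'-t}\to-\nabla_MF(p),\qquad \frac{F(x(t'))-F(p)}{t'-t}\to-\|\nabla_MF(p)\|^2 .
\]
The criterion shows that $F\circ x$ is nonincreasing. If it is constant, both limits vanish. The criterion then applies to each coordinate of $x$ and to its negative, so $x$ is constant. Finally, \eqref{eq:tang} gives $\nabla_MF(p)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
By \eqref{eq:bounds} and $h_k\le R\delta_k^\gamma$, a single step satisfies
\begin{equation}\label{eq:onestep}
\|\theta_{k+1}-\theta_k\|\le Ch_k\delta_k^{-1/2}\le Ch_k^\beta .
\end{equation}
Suppose the proposition is false. Then there are finite segments, indexed by $m$, on which the largest ratio $\|\theta_l-\theta_k\|/(t_l-t_k)^\beta$ is $H_m\to\infty$. Shorten each segment so that its endpoints attain this maximum. Let $o_m$ be its first point, $r_m\le2R$ the distance between its endpoints, and $T_m$ its duration. Then $r_m=H_mT_m^\beta$. Since $\beta\le2/3$,
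\begin{equation}\label{eq:fast}
T_m\,r_m^{-3/2}=H_m^{-1/\beta}\,r_m^{1/\beta-3/2}\longrightarrow0 .
\end{equation}

\emph{Step 1: rescaling the iterates.}
Put $\tilde\theta_k=(\theta_k-o_m)/r_m$, and rescale the times affinely to $\tilde t_k\in[0,1]$. By maximality, $\|\tilde\theta_l-\tilde\theta_k\|\le|\tilde t_l-\tilde t_k|^\beta$. In particular, all these points lie in the closed unit ball $\Gamma$. By \eqref{eq:onestep}, consecutive points differ by at most $C/H_m$. The right-continuous piecewise constant interpolations $x_m$ therefore satisfy
\[
\|x_m(t)-x_m(t')\|\le|t-t'|^\beta+C/H_m .
\]
A subsequence converges uniformly to a continuous curve $x:[0,1]\to\Gamma$ with $\|x(1)-x(0)\|=1$.

\emph{Step 2: rescaling the states.}
For $b=(o,r)$ with $r>0$, let $Y_b=\{w\in X:\|\theta-o\|\le r\}$ and $\tilde\theta=(\theta-o)/r$. Let $\phi_{b,i}$ be the infimum of $\phi$ over the states of $Y_b$ with index $i$ and $\delta\le r$. On states with $\delta\le r$, define
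\[
\tilde g=\sqrt r\,g,\qquad \tilde\phi=\frac{\phi-\phi_{b,i}}{\sqrt r},\qquad \tilde\lambda=\frac\lambda{\sqrt r}.
\]
On the other states, set these three quantities to zero. Keep $\chi$ unchanged. This definable family satisfies \eqref{eq:chain}. By \eqref{eq:bounds}, $\tilde\phi$ and $\tilde\varepsilon$ are bounded uniformly in $b$.

Apply Proposition~\ref{prop:fields} with $b_m=(o_m,r_m)$ and all $F_i=0$ on $\Gamma$, passing to its subsequence. Fix $t<1$, let $p=x(t)$ lie in the piece $M$, and let $e\in T_pM$. For large $m$, the resulting fields are uniformly bounded and uniformly Lipschitz in $\tilde\theta$. They also satisfy
\begin{equation}\label{eq:force}
|\ip{g(w)}{v(w)}|\le K'r_m^{-1/2}\qquad(w\in Y_{b_m}),
\end{equation}
with $K'$ independent of $m$. For $\delta\le r_m$, this is \eqref{eq:v3}. For $\delta>r_m$, it follows from $\|g\|\le C/\sqrt\delta$.

\emph{Step 3: the limit is constant.}
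Fix $0<\Delta\le1-t$. Let $k$ and $l$ be the first and last indices whose rescaled times lie in $(t,t+\Delta]$. If there are no such indices for infinitely many $m$, then $x(t+\Delta)=p$. Otherwise, $\tilde\theta_k\to p$, $\tilde\theta_l\to x(t+\Delta)$, and $v(w_k)\to e$ by \eqref{eq:v2}. By \eqref{eq:sgd}, \eqref{eq:force} and \eqref{eq:fast},
\[
\Bigl|\sum_{j=k}^{l-1}\ip{v(w_j)}{\tilde\theta_{j+1}-\tilde\theta_j}\Bigr|
=O\bigl(T_mr_m^{-3/2}+T_mr_m^{-1}\bigr)\longrightarrow0 .
\]
Lemma~\ref{lem:young} now gives $\ip{e}{x(t+\Delta)-p}=O(\Delta^{2\beta})=o(\Delta)$. In either case, \eqref{eq:tang} holds with $F=0$. By Lemma~\ref{lem:curve}, $x$ is constant, which contradicts Step 1.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Apply Proposition~\ref{prop:fields} to the constant family $Y_b=X$, with $\Gamma=\Omega$ and the sample losses $F_i$. This fixes the partition, independently of any run. By \eqref{eq:bounds}, the right side of \eqref{eq:v3} is
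\begin{equation}\label{eq:acc}
O\bigl((\|\theta(w)-p\|+\delta(w))^{1/2}\bigr).
\end{equation}
Each set $\{p\in M:\nabla_MF(p)=0\}$ is a finite union of connected $C^1$ cells, and $F$ is constant on each cell. Hence $F$ takes finitely many values on these sets. Call them critical values.

Extend $F|_\Omega$ to a continuous function $\bar F$ on $\R^s$. We treat (a) and (b) together. Take a sequence of runs, indexed by $m$, with $\bar\delta_m=\limsup_k\delta^m_k\to0$. Let $F_m^-$ and $F_m^+$ be the lower and upper limits of $\bar F(\theta^m_k)$ as $k\to\infty$. We prove the following claim.

\medskip
\noindent\emph{Claim.} We have $F_m^+-F_m^-\to0$. If $p_m$ is an accumulation point of run $m$ and $p_m\to p$, then $p\in\mathrm{Crit}$.
\medskip

Taking all the runs equal gives (a). If (b) failed for some $\epsilon$, counterexamples with $\bar\delta_m\le1/m$ would contradict the claim along a subsequence.

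We omit the superscript $m$ on the terms of a run. Choose an index $J_m$ from which run $m$ satisfies Assumption~\ref{as:run}(i) and
\[
\delta_k\le\bar\delta_m+\tfrac1m,\qquad h_k\le\tfrac1m,\qquad F_m^--\tfrac1m\le\bar F(\theta_k)\le F_m^++\tfrac1m .
\]
Require also that every block of consecutive terms from $J_m$ on, in each series of Assumption~\ref{as:run}(iii), has a sum of norm at most $1/m$.

\emph{Step 1: limit curves.}
For any $k_m\ge J_m$, define $x_m(t)=\theta_k$ when $t_k\le t_{k_m}+t<t_{k+1}$. Proposition~\ref{prop:holder} gives
\[
\|x_m(t)-x_m(t')\|\le H\bigl(|t-t'|+1/m\bigr)^\beta .
\]
A subsequence converges locally uniformly on $[0,\infty)$ to a $\beta$-H\"older curve $x$. Every sample occurs in every time window of length $(N+2)/m$. Hence, for each $i$ and $t$, there are states of sample $i$ with $\theta\to x(t)$ and $\delta\to0$. A limit of their primal--dual pairs is an exact KKT pair with norms at most $R$. Thus $x(t)\in\Omega$.

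\emph{Step 2: the tangential equation.}
Fix $t$, let $p=x(t)\in M$ and $e\in T_pM$, and let $v$ be the corresponding field on $X$. Fix $0<\Delta\le1$, and let $k$ and $l$ be the first and last indices whose shifted times lie in $[t,t+\Delta]$. By Lemma~\ref{lem:young},
\[
\ip{v(w_k)}{\theta_l-\theta_k}=-\sum_{j=k}^{l-1}h_j\ip{v(w_j)}{g(w_j)+\xi_j}+O(\Delta^{2\beta}).
\]
As $m\to\infty$, the left side tends to $\ip{e}{x(t+\Delta)-p}$. Within the sum, $\|\theta_j-p\|\le H\Delta^\beta+o(1)$. By \eqref{eq:v3}, \eqref{eq:acc} and the sampling condition,
\[
\sum_jh_j\ip{v(w_j)}{g(w_j)}=\Delta\ip{\nabla_MF(p)}{e}+O(\Delta^{1+\beta/2})+o(1).
\]
By \eqref{eq:v2},
\[
\sum_jh_j\ip{v(w_j)}{\xi_j}=\Bigl\langle e,\sum_jh_j\xi_j\Bigr\rangle+O(\Delta^{1+\beta})+o(1)=O(\Delta^{1+\beta})+o(1).
\]
Here $o(1)$ refers to $m\to\infty$, and the implied constants do not depend on $m$ or $\Delta$. Since $2\beta>1$, the curve $x$ satisfies \eqref{eq:tang}. Lemma~\ref{lem:curve} therefore applies to every limit curve.

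\emph{Step 3: the values.}
Suppose that $F_m^+-F_m^-\not\to0$. Along a subsequence, there are numbers $c<c'$ with $F_m^-<c<c'<F_m^+$, and we may take $c$ not to be a critical value. Each run then has indices $J_m\le k_m<l_m$ with
\[
\bar F(\theta_{k_m})\le c<\bar F(\theta_k)\quad(k_m<k\le l_m),\qquad \bar F(\theta_{l_m})\ge c' .
\]
Pass to a limit curve started at $k_m$, with $t_{l_m}-t_{k_m}\to T\in[0,\infty]$. Single steps tend to zero, so $F(x(0))=c$. If $T<\infty$, then $F(x(T))\ge c'$, although $F\circ x$ is nonincreasing. If $T=\infty$, then $F\circ x\ge c$, so $F\circ x$ is constant and $c$ is a critical value. Both cases are impossible.

\emph{Step 4: the points.}
Let $p_m\to p$ be as in the claim. Choose $k_m\ge J_m$ with $\|\theta_{k_m}-p_m\|\le1/m$, and pass to a limit curve. It starts at $p$. By Step 3 and the choice of $J_m$, the function $F\circ x$ is constant. Lemma~\ref{lem:curve} gives $x\equiv p$ and $\nabla_MF(p)=0$.

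Let $l_m$ be the first index with $t_{l_m}-t_{k_m}\ge1$. The iterates from $k_m$ to $l_m$ tend to $p$ uniformly, and
\[
\sum_{k=k_m}^{l_m-1}h_kg(w_k)=\theta_{k_m}-\theta_{l_m}-\sum_{k=k_m}^{l_m-1}h_k\xi_k\longrightarrow0 .
\]
The total weight tends to $1$, and the weight of each sample tends to $1/N$. Thus $0\in\cD(p)$, and $p\in\mathrm{Crit}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

The solution of \eqref{eq:example} is $(1,0)$ if $\tau\le0$, and $\frac{1+\tau}{1+\sigma^2}(1,\sigma)$ if $\tau\ge\sigma^2$. In the cusp $U=\{0<\tau<\sigma^2\}$, it is $(1,\tau/\sigma)$, with multipliers $y_2=\tau/\sigma^2$ and $y_1=1-y_2$. This gives \eqref{eq:F}.

We repeatedly use one observation. Suppose a real sequence eventually satisfies
\begin{equation}\label{eq:conf}
|x_{k+1}|\le\max\{|x_k|-h_k,\ 25h_k\}.
\end{equation}
Then $|x_k|\le26h_k$ for all large $k$. Indeed, while $|x_k|>26h_k$, the modulus falls by at least $h_k$, which cannot continue forever. Once $|x_k|\le26h_k$ with $k$ large, we get $|x_{k+1}|\le25h_k\le26h_{k+1}$.

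\begin{proof}[Proof of (a)]
Every iterate after the first has a density, so all iterates are almost surely regular. The last term in \eqref{eq:F} has $\sigma$-derivative of modulus at most $1$. Hence $\sigma_k$ satisfies \eqref{eq:conf}, and eventually $|\sigma_k|\le26h_k$. The sequence $\tau_k$ satisfies \eqref{eq:conf} at each step with $\theta_k\notin U$.

Let $G_k$ be the event that $\theta_k\in[-26h_k,26h_k]^2\setminus U$. We first show that
\begin{equation}\label{eq:occ}
\sum_kh_k\mathbf 1_{G_k}=\infty\qquad\text{almost surely.}
\end{equation}
Let $k$ be large. If $\theta_k\in U$, then $|\tau_{k+1}|\ge1/26-o(1)$. If $\theta_k\notin U$ and $|\tau_k|>26h_k$, then $|\tau_{k+1}|\ge3h_k$. In both cases $\theta_{k+1}\notin U$. So every late visit $\theta_{k+1}\in U$ is preceded by $G_k$.

On $G_k$, the point $\theta_{k+1}$ is conditionally uniform on a square of side $20h_k$ inside the strip $|\sigma|\le25h_k$. The part of $U$ in this strip has area $O(h_k^3)$, so a visit has conditional probability $O(h_k)$. By the conditional Borel--Cantelli lemma, there are almost surely only finitely many visits on the event that the sum in \eqref{eq:occ} is finite. But then $\tau_k$ eventually satisfies \eqref{eq:conf}, so $G_k$ holds for all large $k$ and the sum is infinite. This proves \eqref{eq:occ}.

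Outside $U$, each coordinate moves by $x\mapsto x-h_k\nu\sgn x$. The two speeds $\nu$ are conditionally independent, and each is uniform on an interval of length $20$ containing $[4,22]$. On $G_k$, consider the event that each speed lies in
\[
|x|/h_k+[6,7]\quad\text{if }|x|\le13h_k,\qquad |x|/h_k-[6,7]\quad\text{if }|x|>13h_k .
\]
Both intervals lie in $[6,20]$, so this event has conditional probability $1/400$. On it, both coordinates of $\theta_{k+1}$ have modulus in $[6h_k,7h_k]$. For large $k$, such a point is outside $U$ and has moduli in $[5h_{k+1},8h_{k+1}]$. The conditional density of $\theta_{k+2}$ is then $(20h_{k+1})^{-2}$ throughout $[-h_{k+1},h_{k+1}]^2$.

Fix $0<\epsilon\le1$. The set $U\cap\{|\sigma|\le\epsilon h_{k+1}\}$ lies in that square and has area $\frac23\epsilon^3h_{k+1}^3$. On $G_k$, the point $\theta_{k+2}$ therefore lies in it with conditional probability at least $c\epsilon^3h_k$, where $c>0$ is absolute. The sum in \eqref{eq:occ} diverges along the even or the odd indices. Applying conditional Borel--Cantelli to each parity shows that this happens infinitely often, almost surely. Each time,
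\[
|\tau_{k+3}|\ge\frac{h_{k+2}}{\epsilon h_{k+1}}-o(1)=\frac1\epsilon-o(1).
\]
Letting $\epsilon$ run through $1,\frac12,\frac13,\dots$ proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Use arbitrarily small perturbations to keep all iterates regular. Wait until $k$ is large and $|\sigma_k|\le26h_k$. The relevant part of the cusp then has height $O(h_k^2)$. By default, choose $\|\xi_k\|=O(h_k)$ so that the next iterate is regular and outside $U$. By \eqref{eq:conf}, $G_k$ eventually holds under this rule.

For $j=1,2,\dots$, wait until $G_k$ holds and $h_k\le2^{-j}$. Use the two steps in the proof of (a) to place $\theta_{k+2}$ in $U$ with $\sigma_{k+2}=h_{k+1}$. Then $\theta_{k+3}=(0,-1)+o(1)$, and we return to the default rule. The resulting run is bounded and accumulates at $(0,0)$ and $(0,-1)$. Moreover,
\[
\sum_kh_k\|\xi_k\|\le C+C\sum_kh_k^2+C\sum_j2^{-j}<\infty.\qedhere
\]
\end{proof}

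\begin{proof}[Proof of (c)]
Write $r=\nabla_z\ell=(-z_2/z_1^2,\,1/z_1)$. The constraint gradients are $(-1,0)$ and $(-1,-\sigma)$. Set $y_2=\eta_2=0$ when the second constraint is inactive. Using $z_2=\sigma y_2$ and $u_2-\sigma\eta_2=r_2$, formula \eqref{eq:back} becomes
\[
g=13(\sgn\sigma,\sgn\tau)+\tilde g,\qquad \tilde g=\bigl(y_2(2u_2-r_2),\ -\eta_2\bigr).
\]
If $\tau<0$, then $\tilde g=0$. If $\tau>\sigma^2$, then $Br=0$, so $u=r$, $\eta=0$ and $\tilde g=(1,0)$.

It remains to consider $0\le\tau\le\sigma^2$. There $0\le y_2\le1$, $r=(-z_2,1)$ and $|z_2|\le|\sigma|$. If $|\sigma|\le1$, then $u=(I+B^\top B/\delta)^{-1}r$ gives
\[
|\tilde g_1|\le\|2u-r\|\le\|r\|\le\sqrt2,\qquad \|\eta\|\le\|r\|/\sqrt\delta .
\]
If $|\sigma|\ge1$, then $\eta=(BB^\top+\delta I)^{-1}BB^\top\eta^0$, where $\eta^0=B^{-\top}r=(z_2+1/\sigma,\,-1/\sigma)$. Hence $\|\eta\|\le3|\sigma|$. From $Bu=\delta\eta$ we get $|u_2|=\delta|\eta_1-\eta_2|/|\sigma|\le5\delta$.

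Thus $|\tilde g_1|\le2$ everywhere once $\delta\le1/10$. The sequence $\sigma_k$ eventually satisfies \eqref{eq:conf}, so it tends to zero. For large $k$, the sequence $\tau_k$ satisfies \eqref{eq:conf} outside the closed cusp, and inside it
\[
|\tau_{k+1}|\le\sigma_k^2+23h_k+\sqrt2\,h_k/\sqrt{\delta_k}.
\]
Therefore $|\tau_{k+1}|\le\max\{|\tau_k|-h_k,\ \epsilon_k\}$ for some $\epsilon_k\to0$. Since $\sum h_k=\infty$, it follows that $\tau_k\to0$.
\end{proof}

\end{document}
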